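\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\amat{\mathbf{A}}
\def\hmat{\mathbf{H}}
\def\imat{\mathbf{I}}
\def\kmat{\mathbf{K}}
\def\mmat{\mathbf{M}}
\def\pmat{\mathbf{P}}
\def\xmat{\mathbf{X}}
\def\zmat{\mathbf{Z}}
\def\x{\mathbf{x}}
\def\bvec{\mathbf{b}}
\def\evec{\mathbf{e}}
\def\vvec{\mathbf{v}}
\def\wvec{\mathbf{w}}
\def\yvec{\mathbf{y}}
\def\tlin{\theta_{\rm lin}}
\DeclareMathOperator{\Tr}{Tr}

\title{Ridge Leverage Sampling via a Scalar Differential Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Mendoza-Smith's \emph{Geometric Data Valuation via Leverage Scores} says that ridge regression on a leverage-sampled subset is $O(\varepsilon)$-close to ridge regression on all the data.
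We give a short proof that invokes no matrix concentration theorem and no trace inequality.
It rests on the observation that $f(s)=\Tr e^{\hmat+s\pmat}$ satisfies $0\le f''\le f'$ whenever $0\preceq\pmat\preceq\imat$.
The statement needs one correction: its sample size $C(k_\lambda+\log(2d/\delta))/\varepsilon^2$ is insufficient for every absolute constant $C$, and the sum must be a product.
We prove all of its conclusions from $4k_\lambda\log(2\max\{1,k_\lambda\}/\delta)/\varepsilon^2$ samples, a number that does not depend on the ambient dimension $d$.
Finally, we give an example that refutes the printed sample size and shows that our dependence on $k_\lambda$ and $\delta$ is optimal.
\end{abstract}

A data valuation is useful for curation if the points it favours can stand in for the whole dataset.
Mendoza-Smith~\cite[Theorem~3]{source} states a guarantee of this kind for \emph{ridge leverage scores}.
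Its substance is a spectral approximation bound of a type familiar in randomized linear algebra~\cite{alaoui,cohen,musco,gajjar}, where it is deduced from a matrix Chernoff or Bernstein inequality.
Such deductions are short because the work is inside the cited inequality.
That work is usually done with the Golden--Thompson inequality~\cite{ahlswede,oliveira} or with Lieb's concavity theorem~\cite{tropp12,tropp26survey}.
More elementary routes use matrix Stein pairs~\cite{mackey}, or symmetrization and a matrix Khintchine inequality~\cite{tropp16}.

In this note, we prove the guarantee from the spectral theorem, calculus and Markov's inequality.
We make three contributions:
(i) we show, by differentiating one scalar function twice, that a random summand inside a trace exponential can be replaced by a multiple of its mean;
(ii) we deduce every conclusion of~\cite[Theorem~3]{source}, with smaller constants, under a corrected sample size; and
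(iii) we show that the correction is unavoidable, since the theorem as printed is false if $C$ is an absolute constant.\footnote{We do not use the axiomatic results of~\cite{source}. The symmetry claim in Theorem~1 of that paper also needs amending: the points $1,2\in\R$ have the same span, but their leverage scores are $1/5$ and $4/5$.}
Sample sizes of the corrected order are known for spectral approximation~\cite{musco}, so what we offer in (i) and (ii) is the proof.

\section{Leverage samples as proxies for the full dataset}

\paragraph{Ridge leverage sampling}
Fix $\lambda>0$, a nonzero matrix $\xmat\in\R^{n\times d}$ with rows $\x_i^\top$, and labels $\yvec=\xmat\tlin$ with $\tlin\in\R^d$. Write
\[
\amat:=\xmat^\top\xmat+\lambda\imat,\qquad
\bvec:=\xmat^\top\yvec,\qquad
R(\theta):=\tfrac12\|\xmat\theta-\yvec\|_2^2+\tfrac\lambda2\|\theta\|_2^2,
\]
and $\|\vvec\|_{\amat}:=(\vvec^\top\amat\vvec)^{1/2}$. The quadratic $R$ has Hessian $\amat$ and minimizer $\theta^\star=\amat^{-1}\bvec$, so
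\begin{equation}\label{eq:excess}
R(\theta)-R(\theta^\star)=\tfrac12\|\theta-\theta^\star\|_{\amat}^2 .
\end{equation}
The ridge leverage scores, the statistical dimension and the sampling probabilities are
\[
\ell_i^{(\lambda)}:=\x_i^\top\amat^{-1}\x_i,\qquad
k_\lambda:=\sum_{i=1}^n\ell_i^{(\lambda)}\in(0,d),\qquad
p_i:=\ell_i^{(\lambda)}/k_\lambda .
\]
Draw $i_1,\dots,i_m$ independently from $p$. Giving the $t$-th sampled row and label the weight $(mp_{i_t})^{-1/2}$, as in~\cite{source}, produces
\[
\amat_S:=\sum_{t=1}^m\frac{\x_{i_t}\x_{i_t}^\top}{mp_{i_t}}+\lambda\imat,\qquad
\bvec_S:=\sum_{t=1}^m\frac{\x_{i_t}y_{i_t}}{mp_{i_t}},\qquad
\widehat\theta:=\amat_S^{-1}\bvec_S .
\]

\paragraph{Replacing a summand by its mean}
The scalar Chernoff bound for a random variable $P\in[0,1]$ comes from the chain
\[
\E e^{sP}\;\le\;1+(e^s-1)\E P\;\le\;e^{(e^s-1)\E P}.
\]
Both steps remain valid for matrices inside $\Tr\exp(\hmat+\,\cdot\,)$, and this gives our first statement.

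\begin{theorem}[Replacement]\label{th:replace}
Let $\pmat_1,\dots,\pmat_m$ be independent random symmetric $d\times d$ matrices with $0\preceq\pmat_t\preceq\imat$. For every fixed symmetric $\hmat$ and every $s\in\R$,
\[
\E\Tr\exp\Big(\hmat+s\sum_{t=1}^m\pmat_t\Big)\;\le\;\Tr\exp\Big(\hmat+(e^s-1)\sum_{t=1}^m\E\pmat_t\Big).
\]
\end{theorem}

Appendix~\ref{app:replace} contains the proof.
The inequality itself is due in substance to Tropp~\cite{tropp12}, whose derivation uses Lieb's theorem and the operator monotonicity of the logarithm.
Concavity serves there to move the expectation inside the exponential.
Here the middle term of the chain is affine in $\pmat_t$, so linearity of expectation is enough.
Taken separately, the two steps are classical: the first is a consequence of Golden--Thompson, as used by Ahlswede and Winter~\cite{ahlswede}, and the second is Klein's inequality.
We read both off $0\le f''\le f'$, which comes from the standard one-line bound on the Duhamel two-point function~\cite{dyson}.
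We have not found this derivation of Theorem~\ref{th:replace} in the literature.

The closest elementary argument is that of Mackey, Jordan, Chen, Farrell and Tropp~\cite[Theorem~4.1]{mackey}, which relies on the same scalar convexity estimate and also integrates a differential inequality.
To reach that inequality, it constructs an exchangeable pair, proves a Stein identity and a mean value trace inequality, and bounds a conditional variance. Its tail bound carries a factor $d$.
Our differential inequality is deterministic and is checked in a single eigenbasis, so there is no coupling to construct and no variance to compute.
Tropp's recent comparison theorems~\cite{tropp26compare} also exchange summands one at a time and study the trace exponential along a line, but they use Stahl's theorem to do so.

\paragraph{Decision quality}
After whitening by $\amat^{-1/2}$, each sampled row contributes the same multiple of a rank-one projection, so Theorem~\ref{th:replace} applies directly.

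\begin{theorem}[The sampled ridge solution is $\varepsilon$-close]\label{th:main}
In the setting above, let $0<\varepsilon<\tfrac12$ and $0<\delta<1$, and suppose that
\begin{equation}\label{eq:m}
m\;\ge\;\frac{4k_\lambda}{\varepsilon^2}\,\log\frac{2\max\{1,k_\lambda\}}{\delta}.
\end{equation}
Then, outside an event of probability at most $\delta$,
\begin{gather}
(1-\varepsilon)\amat\preceq\amat_S\preceq(1+\varepsilon)\amat,
\qquad
\|\bvec_S-\bvec\|_{\amat^{-1}}\le\varepsilon\|\tlin\|_{\amat},\tag{A}\\
\|\widehat\theta-\theta^\star\|_{\amat}\le2\varepsilon\|\tlin\|_{\amat},
\qquad
R(\widehat\theta)-R(\theta^\star)\le2\varepsilon^2\|\tlin\|_{\amat}^2.\tag{Q}
\end{gather}
\end{theorem}

The proof is in Appendix~\ref{app:main}.
It removes $d$ by subtracting the identity before applying Markov's inequality, a device from Hsu, Kakade and Zhang~\cite{hsu} and Minsker~\cite{minsker}.
The conclusions are those of~\cite[Theorem~3]{source}, where the constants in (Q) are $4$ and $8$.

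To compare the hypotheses, put $L:=\log(2d/\delta)$.
The argument in~\cite{source} arrives at a failure probability $2d\exp(-cm\varepsilon^2/k_\lambda)$.
Making this at most $\delta$ requires $m\ge Ck_\lambda L/\varepsilon^2$, whereas the statement there asks only for $m\ge C(k_\lambda+L)/\varepsilon^2$.
Since $\max\{1,k_\lambda\}\le d$, Theorem~\ref{th:main} contains the product version with $C=4$.
It also contains the printed version if $C$ is allowed to be $4\min\{k_\lambda,L\}$.
The next section shows that no absolute constant will do.

\section{A Coupon Collector example}

It is well known that spectral approximation by independent sampling is limited by the coupon collector problem; see, for example,~\cite{tropp12}.
The following dataset makes the same obstruction visible in the fitted model, for one fixed vector of labels. Take $n=d$ and
\begin{equation}\label{eq:example}
\x_1=\evec_1,\qquad \x_j=\evec_1-\evec_j\quad(2\le j\le d),\qquad \tlin=(1,\dots,1)^\top,\qquad \yvec=\evec_1 .
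\end{equation}
If some row $j\ge2$ is never drawn, the model predicts the same value at $\x_1$ and $\x_j$, although their labels are $1$ and $0$.

\begin{proposition}[The product is necessary]\label{prop:lower}
Let $d\ge2$, $0<\delta<\tfrac12$ and $0<\varepsilon\le\tfrac18$. For the data~\eqref{eq:example} and all sufficiently small $\lambda>0$, we have $d-1<k_\lambda<d$ and the following holds. Whenever
\[
1\le m\le(d-1)\log\frac{d-1}{2\delta},
\]
with probability greater than $\delta$ we have simultaneously
\[
\amat_S\not\succeq(1-\varepsilon)\amat,\qquad
\|\widehat\theta-\theta^\star\|_{\amat}>4\varepsilon\|\tlin\|_{\amat},\qquad
R(\widehat\theta)-R(\theta^\star)>8\varepsilon^2\|\tlin\|_{\amat}^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}.
With $\varepsilon=\tfrac18$ and $\delta=\tfrac14$, the printed hypothesis admits $m=\lceil64C(d+\log(8d))\rceil$.
For any fixed $C$ and large $d$, this is below $(d-1)\log(2d-2)$, so both (A) and (Q) of~\cite[Theorem~3]{source} fail as printed.
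The proposition also shows that, for fixed $\varepsilon\le\tfrac18$, the worst-case order $k_\lambda\log(k_\lambda/\delta)$ in~\eqref{eq:m} cannot be reduced, even if only (Q) is wanted.

\section{Conclusion}

We have proved the decision-quality guarantee for ridge leverage sampling from first principles.
The only noncommutative estimate is $0\le f''\le f'$, and one application of Markov's inequality controls both spectral tails with no dependence on the ambient dimension.
The additive sample size of~\cite{source} is false, and the product that replaces it is optimal in $k_\lambda$ and $\delta$.
As in~\cite{source}, the labels are noiseless. The spectral part of (A) does not involve them, so it can be reused in an analysis with noise.

\appendix

\section{Proof of Theorem~\ref{th:replace}}\label{app:replace}

\begin{proof}
Fix symmetric matrices $\hmat$ and $\pmat$ with $0\preceq\pmat\preceq\imat$, and put $\kmat:=\hmat+s\pmat$ and $f(s):=\Tr e^{\kmat}$.

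{\em Differentiate:}
Duhamel's formula\footnote{Integrating the $r$-derivative of $e^{r\kmat'}e^{(1-r)\kmat}$ gives $e^{\kmat'}-e^{\kmat}=\int_0^1e^{r\kmat'}(\kmat'-\kmat)e^{(1-r)\kmat}\,dr$. Take $\kmat'=\kmat+h\pmat$, divide by $h$, and let $h\to0$.}
$\frac{d}{ds}e^{\kmat}=\int_0^1e^{r\kmat}\pmat e^{(1-r)\kmat}\,dr$ gives $f'(s)=\Tr(\pmat e^{\kmat})$.
Apply it again, and evaluate the trace in an orthonormal eigenbasis of $\kmat$, with eigenvalues $\alpha_i$.
Convexity of the scalar exponential and $\pmat^2\preceq\pmat$ give
\[
0\le f''(s)=\sum_{i,j}\pmat_{ij}^2\int_0^1e^{r\alpha_i+(1-r)\alpha_j}\,dr
\le\sum_{i,j}\pmat_{ij}^2\,\frac{e^{\alpha_i}+e^{\alpha_j}}2
=\Tr(\pmat^2e^{\kmat})\le f'(s).
\]

{\em Integrate:}
Since $f''\ge0$, the function $f$ lies above its tangent at $0$.
Since $f''\le f'$, the function $e^{-s}f'(s)$ is nonincreasing.
Hence $f'(s)-e^sf'(0)$ is nonnegative for $s\le0$ and nonpositive for $s\ge0$, so $f(s)-e^sf'(0)$ is largest at $s=0$.
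Thus, for all $s\in\R$,
\begin{equation}\label{eq:sandwich}
\Tr e^{\hmat}+s\Tr(\pmat e^{\hmat})\;\le\;\Tr e^{\hmat+s\pmat}\;\le\;\Tr e^{\hmat}+(e^s-1)\Tr(\pmat e^{\hmat}).
\end{equation}

{\em Replace:}
Use the upper bound in~\eqref{eq:sandwich} for $\pmat_t$, and then the lower bound for $\E\pmat_t$ with $e^s-1$ in place of $s$:
\[
\E\Tr e^{\hmat+s\pmat_t}\;\le\;\Tr e^{\hmat}+(e^s-1)\Tr\big((\E\pmat_t)\,e^{\hmat}\big)\;\le\;\Tr e^{\hmat+(e^s-1)\E\pmat_t}.
\]
This holds for every symmetric $\hmat$. Apply it for $t=1,\dots,m$ in turn, each time conditioning on the remaining random summands and absorbing all other terms into $\hmat$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Put $\Delta:=\amat_S-\amat$, $\mu:=m/k_\lambda$ and $a:=\varepsilon^2\mu/4$, and define
\[
\pmat_t:=\frac{\amat^{-1/2}\x_{i_t}\x_{i_t}^\top\amat^{-1/2}}{\ell_{i_t}^{(\lambda)}},\qquad
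\mmat:=\amat^{-1/2}\xmat^\top\xmat\amat^{-1/2},\qquad
\zmat:=\sum_{t=1}^m\pmat_t-\mu\mmat .
\]
Zero rows are never drawn, so the $\pmat_t$ are well defined. They are independent rank-one orthogonal projections, and the definitions give
\[
\sum_{t=1}^m\E\pmat_t=\mu\mmat,\qquad 0\preceq\mmat\preceq\imat,\qquad \Tr\mmat=k_\lambda,\qquad \zmat=\mu\,\amat^{-1/2}\Delta\amat^{-1/2}.
\]

\noindent\textbf{The good event.}
Apply Theorem~\ref{th:replace} with $s=\pm\varepsilon/2$ and $\hmat=-s\mu\mmat$.
Since $(e^s-1-s)\mu\le s^2\mu=a$, and $e^{ax}\le1+(e^a-1)x$ for each eigenvalue $x\in[0,1]$ of $\mmat$,
\[
\E\Tr e^{s\zmat}\le\Tr e^{(e^s-1-s)\mu\mmat}\le d+k_\lambda(e^a-1).
\]
Averaging over the two signs, the nonnegative random variable $\Tr(\cosh(\varepsilon\zmat/2)-\imat)$ has mean at most $k_\lambda(e^a-1)$.
When $\|\zmat\|_2>\varepsilon\mu$, this variable is at least
\[
\cosh(2a)-1\ge\tfrac12(e^{2a}-2)\ge\tfrac12e^a(e^a-1),
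\]
because~\eqref{eq:m} says that $e^a\ge2\max\{1,k_\lambda\}/\delta\ge2$.
Markov's inequality now gives $\Pr[\|\zmat\|_2>\varepsilon\mu]\le2k_\lambda e^{-a}\le\delta$.
From here on assume $\|\zmat\|_2\le\varepsilon\mu$, that is,
\begin{equation}\label{eq:bilinear}
|\vvec^\top\Delta\wvec|\le\varepsilon\|\vvec\|_{\amat}\|\wvec\|_{\amat}\qquad\text{for all }\vvec,\wvec\in\R^d .
\end{equation}

\noindent\textbf{The inequalities in (A).}
The first is~\eqref{eq:bilinear} with $\vvec=\wvec$.
Since $\yvec=\xmat\tlin$, we have $\bvec=(\amat-\lambda\imat)\tlin$ and $\bvec_S=(\amat_S-\lambda\imat)\tlin$, so $\bvec_S-\bvec=\Delta\tlin$.
The second follows by taking $\wvec=\tlin$ in~\eqref{eq:bilinear} and maximizing over $\|\vvec\|_{\amat}=1$.

\medskip
\noindent\textbf{The inequalities in (Q).}
Let $\vvec:=\widehat\theta-\theta^\star$ and $\wvec:=\tlin-\theta^\star=\lambda\amat^{-1}\tlin$.
Then $\amat_S\vvec=\bvec_S-\bvec-\Delta\theta^\star=\Delta\wvec$, and so
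\[
(1-\varepsilon)\|\vvec\|_{\amat}^2\le\vvec^\top\amat_S\vvec=\vvec^\top\Delta\wvec\le\varepsilon\|\vvec\|_{\amat}\|\wvec\|_{\amat}.
\]
All eigenvalues of $\amat$ are at least $\lambda$, so $\|\wvec\|_{\amat}\le\|\tlin\|_{\amat}$.
As $\varepsilon<\tfrac12$, we get $\|\vvec\|_{\amat}\le2\varepsilon\|\tlin\|_{\amat}$, and~\eqref{eq:excess} gives the risk bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $T$ be the number of indices in $\{2,\dots,d\}$ that are never drawn.

{\em A row is missed:}
Suppose first that the sampling is uniform. For $m$ in the stated range,
\[
\nu:=\E T=(d-1)(1-1/d)^m\ge(d-1)e^{-m/(d-1)}\ge2\delta,
\]
and $\E T^2=\nu+(d-1)(d-2)(1-2/d)^m\le\nu+\nu^2$. By Cauchy--Schwarz,
\[
\Pr[T>0]\ge\frac{\nu^2}{\E T^2}\ge\frac{\nu}{1+\nu}\ge\frac{2\delta}{1+2\delta}>\delta .
\]
The matrix $\xmat$ in~\eqref{eq:example} is square and invertible, so as $\lambda\to0$ we have $\ell_i^{(\lambda)}\to1$, $k_\lambda\to d$ and $p_i\to1/d$.
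For each of the finitely many values of $m$, the probability $\Pr[T>0]$ is continuous in $p$.
Hence, for all sufficiently small $\lambda$, we have $k_\lambda>d-1$, $\lambda d<\tfrac15$, and $\Pr[T>0]>\delta$ under ridge leverage sampling for all these $m$.

{\em A missed row spoils the fit:}
Suppose that row $j\ge2$ is not drawn.
No other row involves coordinate $j$, so $\amat_S\evec_j=\lambda\evec_j$ and $(\bvec_S)_j=0$.
Thus $(\amat_S)_{jj}=\lambda<(1-\varepsilon)(1+\lambda)=(1-\varepsilon)\amat_{jj}$, which is the first claim, and also $\widehat\theta_j=0$.
Rows $1$ and $j$ alone now give
\[
R(\widehat\theta)\ge\tfrac12(\widehat\theta_1-1)^2+\tfrac12\widehat\theta_1^{\,2}\ge\tfrac14,
\]
while $R(\theta^\star)\le R(\tlin)=\lambda d/2<\tfrac1{10}$ and $\|\tlin\|_{\amat}^2=1+\lambda d<\tfrac65$. Therefore
\[
R(\widehat\theta)-R(\theta^\star)>\tfrac3{20}>8\varepsilon^2\|\tlin\|_{\amat}^2 .
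\]
This is the third claim, and by~\eqref{eq:excess} it is equivalent to the second.
\end{proof}

\end{document}
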